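# Observability Robustness under Sensor Failures: Tight Exponents for Exact Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observability robustness of a linear system is the least number of sensors that must be removed, or of state variables that must be blocked from the sensors, for observability to be lost. Zhang, Xia and Liu compute the first number from candidate lists of length $O(r^{k-1})$. Here $r$ is the number of sensors, and the constant $k$ bounds the geometric multiplicities of a numerical system or the matching deficiency of a structured one. They leave the blocking problems open under these assumptions. We determine how far such lists can be compressed into exact linear programs, in which the system fixes the constraints and the set of working sensors enters only the objective. For every fixed $k\ge3$, the optimal size exponent for structured systems is $(k-1)/2$, both for removal and for blocking. A randomized algorithm attains this exponent after cubic preprocessing. For sensor removal in numerical systems, the exponent $k-1$ cannot be lowered. Blocking in numerical systems is NP-hard and needs superpolynomial programs, even with one sensor and distinct eigenvalues. The size bounds use no complexity hypothesis, but they do not bound the running time of arbitrary algorithms.

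**Index Terms.** Observability robustness, structured system, matching deficiency, extended formulation, lower bound.

## I. Introduction

A state estimator can withstand $s$ corrupted sensors exactly when the plant stays observable after the loss of any $2s$ sensors [2]. The security of a plant is therefore governed by its smallest set of failures that destroys observability.

Zhang, Xia and Liu [1] studied two kinds of failure, removing sensors (minSRO) and blocking state variables from the sensors (minSBO). They proved both problems NP-hard, for numerical and for structured systems. They also solved the minSRO in polynomial time when a constant $k$ bounds the geometric multiplicities or the matching deficiency. For a structured system with $n$ states and $r$ sensors, their algorithm takes time $O((n+r)^{2.373}r^{k})$. Two questions remain. Must the exponent grow at this rate? Do the same assumptions make the minSBO tractable? The second is raised in [1, Remark 4].

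Related work does not settle these questions. Mao et al. [3] prove that checking sparse observability is coNP-complete, and they treat geometric multiplicity one. Structured systems with failure costs are considered in [4], and parameterized girth problems for matroids in [5]. Tight exponents are usually derived from fine-grained hypotheses, but several of those have recently been refuted [6], [7]. We therefore prove unconditional bounds, in a linear programming model of the kind used in [8], [9]. It contains the candidate lists of [1], as well as dynamic programs built from maxima and sums.

Our contributions are the following, for every fixed $k\ge3$. Let $m$ denote the number of sensors or states that can fail.

1. Some structured systems with matching deficiency $k$ and $n=O(m)$ need exact linear programs of size $\Omega(m^{(k-1)/2})$, for both problems (Theorem 3).
2. Size $O(n+m^{(k-1)/2}\log^2m)$ suffices at deficiency $k$, and there is a corresponding randomized algorithm (Theorem 4). The structured minSBO is also deterministically polynomial for bounded deficiency (Corollary 1).
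3. The numerical minSRO with multiplicity $k$ can need size $r^{k-1-\varepsilon}$, for any $\varepsilon>0$ (Theorem 1). The numerical list of [1] thus has the optimal exponent, whereas the structured list has twice the optimal exponent.
4. The numerical minSBO is NP-hard, and can need superpolynomial size, even with one sensor and distinct eigenvalues (Theorem 2). With Corollary 1, this answers the question in [1, Remark 4].

Our lower bounds use the unique-disjointness matrix of Fiorini et al. [10] and a counting argument in the style of [11]. The closest parameterized result known to us is [12], which excludes formulations of fixed-parameter size for independent sets of size $k$. Here we need the exact exponent. The sources of other ideas are given where they are used.

Section II formulates the problems and Section III collects preliminaries. Section IV develops the common lower bound. Sections V and VI treat numerical and structured systems, respectively, and Section VII concludes.

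**Notations:** We write $[n]=\{1,\dots,n\}$, $\mathbf 1_S$ for an indicator vector, and $c(S)=\sum_{e\in S}c(e)$. Throughout, $d=k-1$. Implied constants may depend on $k$ and $\varepsilon$.

## II. Problem Formulations

Consider $\dot x=Ax$, $y=Cx$, with $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{r\times n}$. A structured system $(\bar A,\bar C)$ specifies only which entries are fixed zeros. It is structurally observable if some realization is observable. Its *matching deficiency* is $n-\operatorname{grank}\bar A$, where grank denotes generic rank.

Removing a sensor deletes a row of the output matrix, and blocking a state sets a nonzero column to zero. Starting from a (structurally) observable system, we use the numbering of [1].

- **Problem 1:** remove the fewest sensors to make $(A,C)$ unobservable.
- **Problem 2:** remove the fewest sensors to make $(\bar A,\bar C)$ structurally unobservable.
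- **Problem 3:** block the fewest states to make $(A,C)$ unobservable.
- **Problem 4:** block the fewest states to make $(\bar A,\bar C)$ structurally unobservable.

Let $E$ be the set of sensors in Problems 1 and 2, and the set of measured states in Problems 3 and 4. Put $m=|E|$. A set $S\subseteq E$ is *feasible* if its failure destroys (structural) observability. Its complement is then called *blind*. For $W\subseteq E$, let
$$\operatorname{opt}(W)=\min\{|S\cap W|:S\text{ feasible}\}.$$
The original optimum is $\operatorname{opt}(E)$. In Problems 1, 2 and 4, $\operatorname{opt}(W)$ is the robustness that remains once everything outside $W$ has failed. In Problem 3, it is the optimum when states outside $W$ can be blocked for free.

**Definition 1.** An *exact formulation of size $s$* for a given system is a polyhedron $Q$, described by $s$ inequalities and any number of equations, together with an affine map $\pi:Q\to\mathbb R^E$ such that

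- $\mathbf 1_S\in\pi(Q)$ for every feasible $S$;
- $\min_{z\in Q}\mathbf 1_W^{\top}\pi(z)=\operatorname{opt}(W)$ for every $W\subseteq E$.

The coefficients may be arbitrary reals, and the effort of finding them is not counted.

**Remark 1.** Suppose a list of $L$ feasible sets contains all inclusion-minimal ones. Its convex hull plus the nonnegative orthant is an exact formulation of size $L+m$. In this way the algorithms of [1] give size $O(nr^{k-1})$ for Problem 1 and $O(n+r^{k-1})$ for Problem 2, when $k\ge2$.

## III. Preliminaries

**Lemma 1** (PBH test; see [1]). $(A,C)$ is unobservable if and only if $Cx=0$ for some eigenvector $x$ of $A$.

The system digraph has an arc from state $j$ to state $i$ when $\bar A_{ij}\ne0$, and from state $j$ to output $l$ when $\bar C_{lj}\neq0$.

**Lemma 2** ([13]). $(\bar A,\bar C)$ is structurally observable if and only if the following both hold.

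- *Reachability condition:* every state has a path to an output.
- *Matching condition:* all $n$ columns of the stacked matrix $[\bar A^\top,\bar C^\top]^\top$ can be matched to distinct rows through nonzero entries.

Let $a,b$ be distinct vertices of a digraph. An $a$–$b$ *separator* is a set $S$ of other vertices that meets every path from $a$ to $b$. Let $R(S)$ be the set reachable from $a$ after deleting $S$. An inclusion-minimal separator $S$ is *important* if no separator $S'$ has $|S'|\le|S|$ and $R(S)\subsetneq R(S')$.

**Lemma 3** ([14, Lemma 4.2]). There are at most $4^d$ important $a$–$b$ separators of size at most $d$. For fixed $d$, they can be listed in linear time.

The *nonnegative rank* $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$. It is subadditive over any partition of the columns.

## IV. A Lower Bound for Pairwise Encodings

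Let $q\ge2$, and let $\Omega$ be the disjoint union of $q$ copies of $[N]$. Regard $u\in[N]^q$ as a subset of $\Omega$ with one element in each copy. Define
$$\Delta(T,u)=(|u\setminus T|-1)^2,\qquad T\subseteq\Omega,\quad u\in[N]^q .$$
For $\mathcal U\subseteq[N]^q$, let $\Delta_{\mathcal U}$ be the submatrix with columns in $\mathcal U$.

**Lemma 4.** $\operatorname{rk}_+\Delta\ge(N/(2q))^q$.

**Proof:** There are $N^q2^{|\Omega|-q}$ pairs $(T,u)$ with $u\subseteq T$. In a nonnegative decomposition of $\Delta$, each lies in the support of some rank-one term. It suffices to show that one support $\mathcal T\times\mathcal V$ contains at most $q^q2^{|\Omega|}$ such pairs.

Call $T\subseteq\Omega$ *closed* if $|u\setminus T|\ne1$ for all $u\in\mathcal V$. Every member of $\mathcal T$ is closed, and so is $\Omega$. Intersections of closed sets are closed, so each $Y\subseteq\Omega$ has a least closed superset $\overline Y$.

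For closed $T$, let $e(T)$ count the $u\in\mathcal V$ contained in $T$. Let $Z$ be the largest of the $q$ coordinate projections of these tuples. Since $x\le2^x$,
$$e(T)\le|Z|^q\le q^q2^{|Z|}.$$
Each $z\in Z$ lies in some $u\in\mathcal V$ whose other elements belong to $T\setminus Z$. Hence $\overline{T\setminus Z'}=T$ for all $Z'\subseteq Z$. It follows that
$$\sum_{T\text{ closed}}e(T)\le q^q\sum_{T\text{ closed}}|\{Y:\overline Y=T\}|=q^q2^{|\Omega|}.\qquad\blacksquare$$

**Definition 2.** A family $\mathcal K$ of subsets of $E_0$ *encodes $\mathcal U\subseteq[N]^q$ at level $b\ge1$* if the following hold.

1. Every member has at most $b$ elements.
2. Every member of size $b$ has a label in $[N]^q$, and every $u\in\mathcal U$ occurs as a label.
3. For all $i<j$ there are $E_{ij}\subseteq E_0$ and $\psi_{ij}:E_{ij}\to[N]^2$ such that a member with label $u$ has exactly one element $e$ in $E_{ij}$, and $\psi_{ij}(e)=(u_i,u_j)$.

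A family on $E_0\times[\rho]$ is a *$\rho$-fold blow-up* of $\mathcal K$ if it contains all sets $K\times[\rho]$ with $K\in\mathcal K$, and each of its members lies inside such a set.

**Lemma 5.** Let $\mathcal K$ encode $\mathcal U$ at level $b$, and put $\rho=(b+1)q^3$. If the blind sets of a system form a $\rho$-fold blow-up of $\mathcal K$, then every exact formulation has size at least $\operatorname{rk}_+\Delta_{\mathcal U}-1$.

**Proof:** Fix $T\subseteq\Omega$. Let $\beta_i\in\{0,1\}$ indicate that the $i$th element of $u$ lies outside $T$. Then
$$(q-1)(\Delta(T,u)-1)=\sum_{i<j}\bigl(2(q-1)\beta_i\beta_j-\beta_i-\beta_j\bigr).$$
The $(i,j)$ summand depends only on $(u_i,u_j)$. For $e\in E_0$, evaluate it at $\psi_{ij}(e)$ whenever $e\in E_{ij}$, and let $p_T(e)$ be the sum of these values. Then $|p_T(e)|\le q^3$. Set
$$c_T(e)=bq^3-p_T(e)\in\{0,\dots,\rho\},\qquad\theta=b^2q^3+q-1.$$
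A member $K$ with label $u$ has $c_T(K)=\theta-(q-1)\Delta(T,u)$. A smaller member has $c_T(K)\le(b-1)\rho<\theta$.

Let $W_T$ contain exactly $c_T(e)$ copies of each $e$. Every blind set meets $W_T$ in at most $\theta$ elements, so
$$\delta_T:=\operatorname{opt}(W_T)-|W_T|+\theta\ge0.$$

Take an exact formulation whose inequalities have slacks $\sigma_1(z),\dots,\sigma_s(z)$. Linear programming duality gives $\lambda_{T,l}\ge0$ with
$$\mathbf 1_{W_T}^\top\pi(z)-\operatorname{opt}(W_T)=\sum_{l=1}^s\lambda_{T,l}\sigma_l(z)\qquad(z\in Q).$$
For $u\in\mathcal U$, choose $K$ with label $u$, and choose $z_u\in Q$ representing the complement of $K\times[\rho]$. Substituting $z_u$ gives
$$(q-1)\Delta(T,u)=\delta_T+\sum_{l=1}^s\lambda_{T,l}\sigma_l(z_u).$$
Thus $\operatorname{rk}_+\Delta_{\mathcal U}\le s+1$. $\blacksquare$

## V. Formulation Complexity of Problems 1 and 3

### A. Problem 1 with Bounded Geometric Multiplicities

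**Theorem 1.** Fix $k\ge3$ and $0<\varepsilon<1$. For infinitely many $r$, there is an observable system with $A=0_{k\times k}$ and $C\in\mathbb Z^{r\times k}$ for which every exact formulation of Problem 1 has size at least $r^{k-1-\varepsilon}$.

We pack many coordinates into one polynomial, in analogy with the Chinese remainder packing of [15]. The difficulty is to stop unintended subspaces from containing many sensors. Behrend's sphere construction [16], used for collinear points in [17], deals with lines. For higher-dimensional subspaces we fix an entire Gram matrix and work over $\mathbb F=\mathbb Q(t)$.

**Proof of Theorem 1:** There are four steps.

*Step 1) Construction.* Choose a positive integer $g$ with
$$\frac{dg^2}{(g+1)(g+2)}>d-\varepsilon .$$
Put
$$\ell=d^2(g+1)+1,\qquad L=g\ell,\qquad\Lambda=L+\ell,\qquad q=dL.$$
Let $H$ be a sufficiently large integer depending only on $d$ and $g$. The only growing parameter is $D$. Put $N=H^{gD}$, and identify $[N]$ with $[H^g]^D\subset\mathbb Z^D$.

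Partition the tuples $u\in[N]^q$ by their Gram matrices $(\langle u_j,u_{j'}\rangle)_{j,j'}$. There are at most $(DH^{2g}+1)^{q^2}$ classes. By Lemma 4 and subadditivity, one class $\mathcal U$ satisfies
$$\operatorname{rk}_+\Delta_{\mathcal U}\ge H^{dg^2\ell D}/D^{O(1)}.\tag{1}$$

Split $[q]$ into blocks $I_1,\dots,I_d$ of size $L$. For $u\in[N]^q$, define
$$x_i^u(t)=\sum_{j\in I_i}u_j\prod_{j'\in I_i\setminus\{j\}}(t-j')\in\mathbb Z[t]^D .$$
For $j\in I_i$, the value $x_i^u(j)$ is a fixed nonzero multiple of $u_j$.

Let $\mathcal P$ be the set of integer polynomials of degree less than $\ell$ with coefficients in $[-H,H]$. Put $w=|\mathcal P|=(2H+1)^\ell$. A *direction* is a nonzero $a\in\mathcal P^d$, so there are $b=w^d-1$ directions. Define
$$v_a^u=\sum_{i=1}^da_ix_i^u,\qquad V_a=\{v_a^u:u\in\mathcal U\},$$
$$E_0=\{(a,v):a\text{ a direction},\ v\in V_a\}\subset\mathbb F^{d+D}.$$
Let $\mathcal K$ consist of the subsets of $E_0$ of rank at most $d$ over $\mathbb F$.

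Each $v\in V_a$ has degree less than $\Lambda$, so it is determined by $v(1),\dots,v(\Lambda)$. The coordinates of these vectors lie in a fixed set of at most $\gamma H^{g+1}$ integers, where $\gamma$ depends only on $d$ and $g$. For $H\ge\gamma$, this gives
$$|E_0|\le b\,H^{(g+1)(g+2)\ell D}.\tag{2}$$

*Step 2) A subspace $Z\subseteq\mathbb F^D$ of dimension at most $d$ contains at most $H^\ell$ elements of each $V_a$.*

The vector $v_a^u$ is a combination of the $u_j$ with polynomial coefficients that depend only on $a$. Since the Gram matrix is fixed, for each $\tau\in[\Lambda]$ the polynomial $\langle v(\tau),v(t)\rangle$ is the same for all $v\in V_a$.

Fix $v\in V_a\cap Z$. Consider the $\mathbb F$-linear functionals $z\mapsto\langle v(\tau),z\rangle$ on $Z$, for $\tau\in[\Lambda]$. Some $d$ of them, indexed by a set $J(v)$, span them all.

Suppose $v'\in V_a\cap Z$ agrees with $v$ at every $\tau\in J(v)$. For these $\tau$,
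$$\langle v(\tau),v(t)-v'(t)\rangle=\langle v(\tau),v(t)\rangle-\langle v'(\tau),v'(t)\rangle=0.$$
Because $v-v'\in Z$, the left side then vanishes for every $\tau\in[\Lambda]$. Setting $t=\tau$ gives
$$\langle v(\tau),v'(\tau)\rangle=\|v(\tau)\|^2=\|v'(\tau)\|^2.$$
Hence $v(\tau)=v'(\tau)$ for all $\tau\in[\Lambda]$, and $v=v'$. So $v$ is determined by $J(v)$ and its values on $J(v)$.

For fixed $\tau$, the vectors $v(\tau)$ with $v\in V_a\cap Z$ span a rational space of dimension at most $d$, since all minors of order $d+1$ vanish identically in $t$. They are therefore determined by some $d$ of their coordinates. For large $H$,
$$|V_a\cap Z|\le\Lambda^d(\gamma H^{g+1})^{d^2}\le H^\ell .$$

*Step 3) $\mathcal K$ encodes $\mathcal U$ at level $b$.*

Take $K\in\mathcal K$. Suppose first that its directions span a proper subspace of $\mathbb F^d$. That subspace projects injectively onto some $d-1$ coordinates, so it contains at most $w^{d-1}$ directions. Step 2, applied to the span of the last $D$ coordinates of the elements of $K$, gives $|K|\le w^{d-1}H^\ell<b$.

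Otherwise the span of $K$ is the graph of a linear map $\mathbb F^d\to\mathbb F^D$. Then $K$ has at most one element per direction, so $|K|\le b$. If equality holds, the element with unit direction $e_i$ specifies a value $u_j\in[N]$ for each $j\in I_i$. Together these values form a tuple $u$, and linearity gives
$$K=\{(a,v_a^u):a\text{ a direction}\}.$$
Label $K$ by $u$. Every $u\in\mathcal U$ occurs in this way.

It remains to read off pairs. If $j,j'\in I_i$, the element with direction $e_i$ determines $(u_j,u_{j'})$. If $j\in I_i$ and $j'\in I_{i'}$ with $i\ne i'$, use
$$a=(t-j')e_i+(t-j)e_{i'},$$
which is a direction when $H\ge q$. Then $v_a^u(j)$ and $v_a^u(j')$ are fixed nonzero multiples of $u_j$ and $u_{j'}$. In both cases, let $E_{jj'}$ consist of the elements with the chosen direction.

*Step 4) Realization.* Substitute an integer for $t$, and multiply the vectors of $E_0$ by an integer $(d+D)\times k$ matrix. Dependent sets stay dependent. Keeping every independent set of at most $k$ vectors independent requires only that finitely many nonzero polynomials do not vanish, so suitable integers exist.

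Let $C$ contain $\rho=(b+1)q^3$ copies of each resulting row. With $A=0$, the blind sets are the row sets of rank at most $d$. They form a $\rho$-fold blow-up of $\mathcal K$.

Since $\rho$ and $b$ do not depend on $D$, Lemma 5, (1) and (2) give size at least $r^{d-\varepsilon}$ for large $D$. The lower bound (1) tends to infinity, so $r$ does too, by Remark 1. In particular $|E_0|>b$ for large $D$, and the system is then observable. $\blacksquare$

### B. Problem 3 with Distinct Eigenvalues

**Theorem 2.** Problem 3 is NP-hard for rational systems with one sensor and $n$ distinct eigenvalues. For infinitely many $n$, some such system needs exact formulations of size $2^{\Omega(n^{1/9})}$.

**Proof:** Let $\xi\in\mathbb Z^n$ have nonzero coordinate sum. The strictly positive vectors $\mathbf 1+e_j$ span $\mathbb R^n$, so some $n-1$ of them extend $\xi$ to a basis. Let $P$ be the basis matrix, and put
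$$A=P\operatorname{diag}(1,\dots,n)P^{-1},\qquad C=\mathbf 1^\top .$$
By Lemma 1, this system is observable, and $K$ is blind if and only if $\sum_{j\in K}\xi_j=0$.

Given a Subset Sum instance with positive integers $a_1,\dots,a_{n-1}$ and positive target $a_0\ne\sum_{i\ge1}a_i$, take $\xi=(-a_0,a_1,\dots,a_{n-1})$. The optimum is less than $n$ exactly when the instance is solvable. This proves NP-hardness.

For the size bound we aggregate equations, as is done for knapsack polytopes in [18]. Put $N=4q$, and consider binary variables subject to
$$\sum_\alpha z_{i\alpha}=z_0,\qquad\sum_\beta z_{ij\alpha\beta}=z_{i\alpha},\qquad\sum_\alpha z_{ij\alpha\beta}=z_{j\beta},$$
where $\alpha,\beta\in[N]$, $i,j\in[q]$, and $i<j$ in the last two families. The nonzero solutions correspond to the tuples in $[N]^q$. The supports of the solutions encode $[N]^q$ at level $b=1+q+\binom q2$.

Take $\rho=(b+1)q^3$ copies of each variable, with equations forcing the copies to agree. There are now $n=O(q^9)$ variables. On binary vectors, the two sides of each equation differ by at most $n$. Adding the equations with multipliers $1,n+1,(n+1)^2,\dots$ therefore gives one equation $\xi^\top z=0$ with the same binary solutions. The all-ones vector is not a solution, so the construction above applies. Lemmas 4 and 5 give size at least $2^q-1$. $\blacksquare$

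## VI. Formulation Complexity and Algorithm for Problems 2 and 4

### A. The Separator Structure of Problems 2 and 4

The reachability condition fails exactly when some sink strongly connected component of the state digraph is no longer measured. Thus the blind sets of this kind are the subsets of at most $n$ explicit sets, one per sink component [1].

For the matching condition, we use the standard correspondence between matchings and disjoint paths [19]. Fix a maximum matching of $\bar A$, and let $\mu(j)$ be the row matched to column $j$. The *linking digraph* $\Gamma$ has vertices $x_1,\dots,x_n,y_1,\dots,y_r$, with arcs

- $x_i\to x_j$ when $j$ is matched, $i\ne j$ and $\bar A_{\mu(j),i}\ne0$;
- $x_i\to y_l$ when $\bar C_{li}\ne0$.

Let $U$ consist of the $k$ vertices of unmatched columns. For a vertex set $X$, let $\operatorname{cl}(X)$ consist of the vertices $v$ such that every path from $U$ to $v$ meets $X$, endpoints included. Note that $Y\subseteq\operatorname{cl}(X)$ implies $\operatorname{cl}(Y)\subseteq\operatorname{cl}(X)$. Let $O_j$ be the set of outputs that measure $x_j$.

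**Lemma 6.** Let $k\ge1$, and suppose that exactly the elements of $K\subseteq E$ survive. The matching condition fails if and only if some vertex set $X$ with $|X|\le d$ satisfies:

- in Problem 2, $y_l\in\operatorname{cl}(X)$ for every $l\in K$;
- in Problem 4, $x_j\in\operatorname{cl}(X)$ or $O_j\subseteq X$ for every $j\in K$.

**Proof:** By taking symmetric differences, all columns can be matched if and only if the fixed matching has $k$ vertex-disjoint augmenting paths. Each such path ends in a row of the output matrix, because the matching is maximum in $\bar A$. These paths correspond to vertex-disjoint paths from $U$ to the outputs in $\Gamma$, after the failed measurement arcs are deleted. By Menger's theorem, there are fewer than $k$ of them exactly when some $d$ or fewer vertices meet every surviving path. The two conditions say precisely this. $\blacksquare$

Trying every $X$, and comparing with the sink components, gives the following.

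**Corollary 1.** For bounded matching deficiency, Problem 4 can be solved in deterministic polynomial time.

### B. Lower Bound for Problems 2 and 4

**Theorem 3.** Fix $k\ge3$. For infinitely many $r$, there is a structurally observable system with matching deficiency $k$ and $n=O(r)$ for which every exact formulation of Problem 2 or 4 has size $\Omega(r^{(k-1)/2})$. Each sensor measures one state, no state is measured twice, and $\bar A$ has at most three nonzero entries in each row and column.

The construction adapts the usual incidence-graph reduction from the clique problem; compare [1], [20].

**Proof of Theorem 3:** *Step 1) A digraph.* Let $G$ be a graph with more than $\binom d2$ edges and no isolated vertices. Build four layers:

- $k$ sources;
- the vertices of $G$, each receiving an arc from every source;
- a set $E_0$ with three nodes per edge of $G$, each receiving arcs from the two ends of that edge;
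- $\rho$ terminals per node of $E_0$, each receiving one arc from that node.

Call a vertex set *separable* if some $X$ with $|X|\le d$ meets all paths to it from the sources. Let $\mathcal K$ be the family of separable subsets of $E_0$. A terminal in $X$ can be replaced by its parent. Hence the separable terminal sets form a $\rho$-fold blow-up of $\mathcal K$.

Some source always lies outside $X$. A node of $E_0$ is therefore cut off only if it belongs to $X$, or both ends of its edge do. If $X$ contains $a$ vertices of $G$, it cuts off at most
$$\varphi(a)=3\tbinom a2+d-a$$
nodes of $E_0$. The function $\varphi$ is convex and $\varphi(0)<\varphi(d)$, so $\varphi(a)<\varphi(d)$ for $0\le a<d$. Thus members of $\mathcal K$ have size at most $b=3\binom d2$, and those of size $b$ correspond exactly to the $d$-cliques of $G$.

*Step 2) A system.* Route the arcs leaving each vertex through a binary out-tree, and those entering it through a binary in-tree. All in-degrees and out-degrees become at most two, and the size grows by a constant factor. A source–terminal path through a new vertex also passes through the root of its tree. The separable terminal sets are therefore unchanged.

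Use the vertices as states, and give each terminal its own sensor. Problems 2 and 4 then coincide. List the non-source vertices cyclically as $p_1,p_2,\dots$. Let the row of $\bar A$ indexed by $p_{i+1}$ be supported on $p_i$ and the in-neighbors of $p_i$. Let the source rows be zero. Each row and column has at most three nonzero entries.

Matching column $p_i$ to row $p_{i+1}$ shows that the deficiency is $k$. The linking digraph is the constructed digraph with the outputs attached. In the state digraph, the $p_i$ lie on one cycle and form the only sink component. Reachability therefore fails only when every sensor is lost. By Lemma 6, the blind sets are exactly the separable terminal sets. Since $|E_0|>b$, the intact system is structurally observable.

*Step 3) The bound.* Let $G$ be the complete $d$-partite graph with parts of size $N\ge2$. Label each $d$-clique by its tuple in $[N]^d$. Let $E_{ij}$ contain one of the three nodes of every edge between parts $i$ and $j$. Then $\mathcal K$ encodes $[N]^d$.

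With $\rho=(b+1)d^3$, we have $r=\rho bN^2$ and $n=O(r)$. Lemmas 4 and 5 give size at least $(N/(2d))^d-1=\Omega(r^{d/2})$. $\blacksquare$

Taking $\rho=1$ and general $G$ in Steps 1 and 2 also shows that Problems 2 and 4 are W[1]-hard with parameter $k$.

### C. Algorithm with Bounded Matching Deficiency

**Theorem 4.** Fix $k\ge3$, and let $(\bar A,\bar C)$ be structurally observable with matching deficiency $k$. Each of Problems 2 and 4 has an exact formulation of size
$$O\bigl(n+m^{(k-1)/2}\log^2m\bigr).$$
For any nonnegative failure costs, a randomized algorithm finds a feasible set in $O((n+r)^3+m^{(k-1)/2}\log^2m)$ arithmetic operations. This set is optimal with probability at least $1-1/m$.

We first show that each sensor needs only boundedly many separators. This is a pushing argument of the kind used in [14], [21].

For a vertex $v$ of $\Gamma$, reverse all arcs, add a vertex $a$ with an arc to $v$, and add a vertex $b$ with arcs from $U$. A set $S$ separates $a$ from $b$ exactly when $v\in\operatorname{cl}(S)$. Let $\mathcal F(v)$ be the family of important separators of size at most $d$ in this digraph.

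**Lemma 7.** If $|X|\le d$, there is a set $X^*$ with $|X^*|\le|X|$ that contains a member of $\mathcal F(v)$ for every $v\in\operatorname{cl}(X)$.

**Proof:** Among the sets $Y$ with $|Y|\le|X|$ and $\operatorname{cl}(Y)\supseteq\operatorname{cl}(X)$, choose one for which $Z=\operatorname{cl}(Y)$ is maximal. Let $X^*$ consist of the vertices of $Z$ that lie in $U$ or have an in-neighbor outside $Z$ in $\Gamma$.

Every set with closure $Z$ contains $X^*$, since otherwise a vertex of $X^*$ could be reached while avoiding that set. Every path from $U$ to $Z$ first meets $Z$ in $X^*$. Thus $|X^*|\le|X|$ and $\operatorname{cl}(X^*)=Z$.

For $v\in Z$, take a minimal $S\subseteq X^*$ with $v\in\operatorname{cl}(S)$. Suppose that $S'$ witnesses that $S$ is not important. By minimality, each vertex of $S$ is entered by an arc from $R(S)$ in the reversed digraph. It therefore belongs to $S'\cup R(S')$, and hence to $\operatorname{cl}(S')$.

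So $(X^*\setminus S)\cup S'$ has size at most $|X|$, and its closure contains $Z$. By maximality, that closure equals $Z$. The set must then contain $X^*$, which forces $S\subseteq S'$ and so $S=S'$. This contradicts $R(S)\subsetneq R(S')$. $\blacksquare$

The rest of the proof uses random coloring [22] and a split into heavy and light elements [23]. The passage from a dynamic program to a linear program follows [24].

**Proof of Theorem 4:** *Step 1) A covering problem.* In Problem 2, give sensor $l$ the family $\mathcal F_l=\mathcal F(y_l)$. In Problem 4, let $\mathcal F_j$ consist of $\mathcal F(x_j)$, together with $O_j$ if $|O_j|\le d$. Each family has at most $4^d+1$ members. By Lemma 3, the matching and all these families can be computed in $O((n+r)^3)$ time.

Let $\Sigma$ be the union of all members of these families, so $|\Sigma|=O(m)$. Define
$$\operatorname{cov}(X)=\{e\in E:X\text{ contains a member of }\mathcal F_e\}.$$
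By Lemmas 6 and 7, the matching condition fails exactly for the subsets of the sets $\operatorname{cov}(X)$ with $X\subseteq\Sigma$ and $|X|\le d$. In Problem 4, Lemma 7 is applied to the state vertices of $X$, and its output vertices are retained. Given costs $c\ge0$, we must therefore maximize $c(\operatorname{cov}(X))$.

*Step 2) Cells.* A *link* is a set of size at least two of the form $S\cup S'$, where $S$ and $S'$ belong to the same family $\mathcal F_e$ and may be equal. There are $O(m)$ links, each of size at most $2d$. An element of $\Sigma$ is *heavy* if it lies in more than $\sqrt m$ links, and *light* otherwise. There are $O(\sqrt m)$ heavy elements.

Give each heavy element its own class. Distribute the light elements independently and uniformly among $B=\lceil\beta\sqrt m\rceil$ further classes, where $\beta$ is a large constant.

A *cell* is a set of at most $d$ nonempty classes. A link *belongs to* a cell if its elements lie in distinct classes of that cell. There are $O(m^{d/2})$ cells. Each link belongs to $O(m^{(d-2)/2})$ of them, so
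$$\#\{(\text{link},\text{cell}):\text{the link belongs to the cell}\}=O(m^{d/2}).\tag{3}$$

The *core* $J$ of a cell consists of its heavy elements, together with all elements of those of its links that have at least two light elements. Discard the cell if two core elements share a class. Classes without a core element are *free*. A *completion* of the cell consists of $J$ and one element from each free class.

*Step 3) Any fixed $X\subseteq\Sigma$ with $|X|\le d$ is a completion with probability at least $1/2$.*

Consider the cell formed by the classes that meet $X$. Two elements of $X$ share a class with probability at most $d^2/B$.

Now consider a link that has at least two light elements and is not contained in $X$. It can belong to this cell only if all its heavy elements lie in $X$. There are two cases.

- It has at least two light elements outside $X$. There are $O(m)$ such links, and each belongs to the cell with probability at most $(d/B)^2$.
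- It has exactly one light element outside $X$. It then contains a light element of $X$, so there are at most $d\sqrt m$ such links. Each belongs to the cell with probability at most $d/B$.

For large $\beta$, all these events together have probability at most $1/2$. If none occurs, then $J\subseteq X$, the cell is retained, and $X$ is a completion.

There are $O(m^d)$ sets $X$. With $O(\log m)$ independent partitions, every $X$ is therefore a completion of some cell, with probability at least $1-1/m$.

*Step 4) Optimizing within a cell.* Put $P_J(z)=\operatorname{cov}(J\cup\{z\})\setminus\operatorname{cov}(J)$. We claim that every completion $X$ satisfies
$$\operatorname{cov}(X)=\operatorname{cov}(J)\ \sqcup\bigsqcup_{z\in X\setminus J}P_J(z).\tag{4}$$
Take $e\in\operatorname{cov}(X)\setminus\operatorname{cov}(J)$. Each member of $\mathcal F_e$ inside $X$ meets $X\setminus J$. If two distinct elements of $X\setminus J$ occurred in such members, they would be two light elements of a link of the cell. They would then lie in the core. So exactly one element occurs, which proves (4).

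The best completion consequently has value
$$c(\operatorname{cov}(J))+\sum_{Z\text{ free}}\ \max_{z\in Z}c(P_J(z)).\tag{5}$$

Call an element of a free class *exceptional* if it lies in a link of the cell. For any other element $z$ of a free class, we have $P_J(z)=P_\emptyset(z)$. Indeed, a member of $\mathcal F_e$ that contains $z$ and lies inside $J\cup\{z\}$ must equal $\{z\}$. Also, if $\{z\}\in\mathcal F_e$, then no nonempty $S\in\mathcal F_e$ lies in $J$, since $S\cup\{z\}$ would be a link of the cell.

For each class, build a balanced binary tree of maxima over the values $c(P_\emptyset(z))$. All cells of the partition share these trees. If a free class has $h$ exceptional elements, its maximum in (5) is a maximum over those elements and $O((h+1)\log m)$ tree nodes. By (3), evaluating all cells in all partitions takes a circuit of maxima and sums with $O(m^{d/2}\log^2m)$ wires.

Every input of this circuit has the form $c(P)$ with $P\subseteq E$. Add an output gate that takes the maximum over all cells and over the at most $n$ blind sets from sink components. When Step 3 succeeds, the output is the largest cost of a blind set, for every $c\ge0$.

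*Step 5) The algorithm.* Inclusion–exclusion within each $\mathcal F_e$ gives
$$c(\operatorname{cov}(Y))=\sum_{S\subseteq Y}\alpha(S),$$
where the table $\alpha$ has $O(m)$ nonzero entries. Each of the $O(m^{d/2}\log m)$ inputs from Step 4 can therefore be computed with $O(1)$ table searches, in $O(\log m)$ operations. Evaluate the circuit, trace back a maximizer, and return the complement of its blind set. This proves the stated time bound.

*Step 6) The formulation.* Fix partitions for which Step 3 succeeds. Put a nonnegative variable on each wire. The *load* of a node is the sum of the variables on its outgoing wires, and the output has load one. Impose the following equations.

- At a maximum gate, the incoming variables sum to the load.
- At a sum gate, every incoming variable equals the load.

Let $\eta$ be the sum, over all inputs $c(P)$, of the load times $\mathbf 1_P$. Add variables $\zeta\in\mathbb R^E$ with $\zeta\ge\mathbf 1-\eta$, and let $\pi$ be the projection onto $\zeta$.

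By (4), routing one unit through a suitable cell gives $\eta=\mathbf 1_{\operatorname{cov}(X)}$ for any prescribed $X$. The blind sets from sink components are obtained directly. Hence $\mathbf 1_S\in\pi(Q)$ for every feasible $S$.

Conversely, fix $c\ge0$ and any point of $Q$. At each gate, the load times the gate's value is at least the sum of the incoming variables times their incoming values. Summing over all gates shows that $c^\top\eta$ is at most the output value. Therefore $c^\top\zeta$ is at least the minimum failure cost. The formulation is exact, and it has $O(n+m^{d/2}\log^2m)$ inequalities. $\blacksquare$

**Remark 2.** The matching deficiency is the generic geometric multiplicity of the eigenvalue zero, so Theorems 1 and 4 use corresponding parameters. Their exponents differ because of Lemma 7. In a structured system, each sensor can be assigned boundedly many small separators that account for all the ways it is cut off. Theorem 1 shows that numerical systems admit no such description in general.

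## VII. Conclusions

For every fixed $k\ge3$, exact linear programs for observability robustness have optimal size exponent $(k-1)/2$ for structured systems, under either kind of failure. For sensor removal in numerical systems, the optimal exponent is $k-1$. In this model, the numerical algorithm of [1] is thus optimal in its exponent, while the exponent of the structured one can be halved and no more. Bounded deficiency makes structured blocking tractable, but numerical blocking is NP-hard even at multiplicity one.

The lower bounds do not cover algorithms outside Definition 1. In particular, fast matrix multiplication accelerates related pattern problems [25] and may help here. The logarithmic gap between Theorems 3 and 4, and the exponents for semidefinite programs, remain open.
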